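\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{\LARGE \bf
A Short Proof of an LMI Safety Theorem for Discrete-Time Linear
Multi-Agent Systems with Distributed $k$-Hop Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the safety theorem of
Liu, Yan, Tian, and Zhong for discrete-time linear multi-agent systems
with distributed $k$-hop observers. The theorem assumes prescribed bounds
on the initial estimation errors and on the input increments, together
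with positive relative-safety margins. It states that any feasible point
of a system of linear matrix inequalities (LMIs) then yields an invariant
safe set and admissible inputs. We keep the LMIs and all constants
unchanged. The observer error is confined to an invariant ball, so its
recursion need not be solved. A change of coordinates then removes the
feedback gain, and adding the two input LMIs cancels their slack
variable. After this, the input, perturbation, state, and relative-state
bounds each follow in one step from the same inequality. An example shows
that the perturbations in the theorem must be read as those produced by
the observers, and not as arbitrary vectors of the same size.
\end{abstract}

\section{INTRODUCTION}

In a sparse network, the controller of one agent may need the states of
agents with which it has no link. These states have to be estimated, and
the estimation errors enter the plant through the feedback. A safety
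certificate for such a network must therefore cover the observers as well
as the controllers.

On the estimation side, Gasparri and Marino \cite{Gasparri} introduced
observers that recover $k$-hop information from 1-hop exchanges.
Zaccherini, Liu, and Dimarogonas \cite{Zaccherini} restricted the
estimates to agents at least two hops away and proved that the associated
pinned Laplacian is positive definite. Invariant ellipsoids for
estimation errors were studied in \cite{Alessandri}, and \cite{Mayne}
combined an invariant error set with robust constrained control.

On the control side, invariant sets and their LMI descriptions are
classical tools for state and input constraints
\cite{Blanchini,Boyd,Kothare}. Zhong, Zamani, and Caccamo \cite{Zhong}
obtained robust safety invariant (RSI) ellipsoids by pairing a contraction
LMI with a lower bound on the shape matrix, and \cite{LiuNCS} extended
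this design to feedback from estimated states. Liu, Yan, Tian, and Zhong
\cite{Liu} joined the two lines of work. Their main result
\cite[Theorem~6]{Liu} certifies individual-state, relative-state, and
input constraints by one LMI problem. Its proof, the only one known to
us, passes through three lemmas and five earlier theorems and translates
each block LMI back into an inequality for the gains.

This paper proves the same theorem by evaluating the LMIs on vectors
built from the current state and estimate. As in \cite{Liu}, the initial
estimation errors and the input increments are assumed to obey given
bounds, and the relative-safety margins are assumed positive. The
observer, the LMIs, and the theorem are due to \cite{Liu}. No result from
that paper or from the other references is used in our proofs. The
contributions are the following.

\begin{enumerate}
\item We obtain the observer-error bound of \cite{Liu} as the radius of an
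invariant ball. This removes the solution formula, the estimate of matrix
powers, and the geometric series.

\item We reduce the controller analysis to three scalar bounds and four
uses of one elementary inequality. No matrix inequality for the feedback
gain is derived, and the input is bounded in one piece.

\item We determine the scope of the robustness claim. It holds for
observer-induced perturbations. For arbitrary perturbations of the same
size it can fail, and one extra term in the margin restores it.
\end{enumerate}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

Time is indexed by $t\in\mathbb N=\{0,1,\dots\}$. We write $\|\cdot\|$ for
the Euclidean norm and the induced matrix norm, and
$\|v\|_X:=(v^\top Xv)^{1/2}$ for $X\succ0$. The symbols $\mathbf 1$,
$\otimes$, and $\col$ stand for a vector of ones, the Kronecker product,
and vertical stacking.

\subsection{Graph-Theoretic Preliminaries}

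The agents $\mathcal V=\{1,\dots,N\}$ are the nodes of an undirected graph
$\mathcal G$, and an integer $k\ge2$ is fixed. Let $\mathcal N_i$ be the
set of neighbors of $i$, and let $\mathcal O_i$ be the set of agents at
distance $2,\dots,k$ from $i$. Put
\[
\mathcal R_i:=\mathcal N_i\cup\mathcal O_i,\qquad
\eta_i:=|\mathcal O_i|,\qquad m_i:=|\mathcal R_i|.
\]
Note that $j\in\mathcal O_i$ if and only if $i\in\mathcal O_j$.

\begin{assumption}\label{as:comm}
Every agent knows its own state and input. Within one sampling period it
can pass to its neighbors these values, its estimates, and the states and
inputs received from its neighbors.
\end{assumption}

This standing assumption serves only to make the scheme below
implementable.

\subsection{Multi-Agent System}

Agent $i$ has state $x_i\in\mathbb R^{n_x}$, input
$u_i\in\mathbb R^{n_u}$, and dynamics
\begin{equation}
x_i(t+1)=A_ix_i(t)+B_iu_i(t).
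\label{eq:plant}
\end{equation}
Let $x:=\col_i(x_i)$ and $u:=\col_i(u_i)$. For given matrices $C_i$, row
vectors $d_i$, and positive numbers $u_{\max}^i$ and $b_p^i$, the input
set and the safe set are
\begin{align*}
\mathcal U&:=\{u\mid \|u_i\|_\infty\le u_{\max}^i,\ \forall i\in\mathcal V\},\\
\mathcal X&:=\{x\mid C_ix_i\le\mathbf 1,\ |d_i(x_i-x_p)|\le b_p^i,\\
&\hspace{3.6cm}\forall i\in\mathcal V,\ \forall p\in\mathcal R_i\}.
\end{align*}

\subsection{Control System}

List $\mathcal R_i=\{p_1,\dots,p_{m_i}\}$ with the neighbors first, and
set $\chi_i:=\col(x_i,x_{p_1},\dots,x_{p_{m_i}})$. For $j\in\mathcal O_i$,
agent $i$ holds only an estimate $\hat x_j^i$ of $x_j$, supplied by the
observer of Section~\ref{sec:obs}. Replacing each such $x_j$ in $\chi_i$
by $\hat x_j^i$ gives a vector $\hat\chi_i$, and the feedback is
\begin{equation}
u_i(t)=K_i\hat\chi_i(t).
\label{eq:feedback}
\end{equation}
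The vectors $\chi_i$ and $\hat\chi_i$ have the same first block.

\subsection{Problem Formulation}

\begin{problem}\label{prob}
Find observer gains, feedback gains, and a set
$\mathcal X_{\mathrm{RSI}}\subseteq\mathcal X$ for which
$x(0)\in\mathcal X_{\mathrm{RSI}}$ implies
$x(t)\in\mathcal X_{\mathrm{RSI}}$ and $u(t)\in\mathcal U$ at all times.
\end{problem}

\section{DISTRIBUTED $k$-HOP OBSERVER AND ERROR ANALYSIS}
\label{sec:obs}

This section recalls the estimators of \cite{Liu} and bounds
$\hat\chi_i-\chi_i$. From here on, the index $j$ ranges over the agents
with $\eta_j>0$.

\subsection{Observer Information Structure}

The agents that estimate $x_j$ and $u_j$ are those in $\mathcal O_j$.
Their exchanges are encoded in one matrix.

\begin{definition}\label{def:M}
Extend each $a\in\mathbb R^{\mathcal O_j}$ to $\mathcal R_j$ by setting
$a_\ell:=0$ for $\ell\in\mathcal N_j$. The symmetric matrix $M_j$ is given
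by
\[
(M_ja)_r:=\sum_{\ell\in\mathcal N_r\cap\mathcal R_j}(a_r-a_\ell),
\qquad r\in\mathcal O_j.
\]
Equivalently, $M_j$ is the Laplacian of the subgraph induced by
$\mathcal O_j$ plus the diagonal matrix with entries
$|\mathcal N_r\cap\mathcal N_j|$.
\end{definition}

\begin{lemma}\label{lem:M}
One has $M_j\succ0$. Hence the step size
$s_j:=2/(\lambda_{\min}(M_j)+\lambda_{\max}(M_j))$ gives
$\sigma_j:=\|I-s_jM_j\|<1$.
\end{lemma}

For connected graphs, positive definiteness is
\cite[Lemma~2]{Zaccherini}. The Appendix contains a direct proof, which
does not need the graph conditions in \cite[Assumption~2]{Liu}.

\subsection{Input Prediction and State Observation}

Let $\hat{\mathbf x}_j:=\col_{r\in\mathcal O_j}(\hat x_j^r)$, and let
$\hat{\mathbf u}_j$ stack the estimates of $u_j$ in the same way. Put
$\mathbf A_j:=I_{\eta_j}\otimes A_j$,
$\mathbf B_j:=I_{\eta_j}\otimes B_j$, and
$\bar M_j:=M_j\otimes I_{n_x}$. The input predictor is
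\begin{equation}
\begin{aligned}
&\hat{\mathbf u}_j^+(t)=\hat{\mathbf u}_j(t)
+s_j(M_j\otimes I)\bigl(\mathbf 1\otimes u_j(t)-\hat{\mathbf u}_j(t)\bigr),\\
&\hat{\mathbf u}_j(t+1)=\hat{\mathbf u}_j^+(t),
\end{aligned}
\label{eq:predictor}
\end{equation}
and the state observer, with a block-diagonal gain $\Lambda_j$, is
\begin{equation}
\begin{aligned}
\hat{\mathbf x}_j(t+1)={}&\mathbf A_j\hat{\mathbf x}_j(t)
+\mathbf B_j\hat{\mathbf u}_j^+(t)\\
&+\Lambda_j\bar M_j\bigl(\mathbf 1\otimes x_j(t)-\hat{\mathbf x}_j(t)\bigr).
\end{aligned}
\label{eq:observer}
\end{equation}
By Definition~\ref{def:M}, block $r$ of
$\bar M_j(\mathbf 1\otimes x_j-\hat{\mathbf x}_j)$ is
\[
\sum_{\ell\in\mathcal N_r\cap\mathcal O_j}(\hat x_j^\ell-\hat x_j^r)
+|\mathcal N_r\cap\mathcal N_j|\,(x_j-\hat x_j^r),
\]
and likewise for the input. These are the local corrections of
\cite{Liu}. The estimation errors are
\[
\mathbf e_j^u:=\mathbf 1\otimes u_j-\hat{\mathbf u}_j^+,\qquad
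\mathbf e_j^x:=\mathbf 1\otimes x_j-\hat{\mathbf x}_j.
\]

\subsection{Error Bound}

The next assumption collects the initialization and input-variation
hypotheses of \cite[Theorem~6]{Liu}.

\begin{assumption}\label{as:traj}
For given nonnegative constants $\bar u_j$, $\bar e_{j,0}$, and $l_j$, the
trajectory satisfies $\|\mathbf e_j^u(0)\|\le\bar u_j$,
$\|\mathbf e_j^x(0)\|\le\bar e_{j,0}$, and $\|u_j(t+1)-u_j(t)\|\le l_j$
for all $j$ and $t$.
\end{assumption}

Fix $q_j\in(0,1)$ and $\gamma_j\ge1$. The error radii of \cite{Liu} are
\begin{equation}
\begin{aligned}
\nu_j&:=\max\Bigl\{\bar u_j,\frac{\sigma_j\sqrt{\eta_j}\,l_j}{1-\sigma_j}\Bigr\},\\
\bar e_j&:=\sqrt{\gamma_j}\Bigl(\bar e_{j,0}
+\frac{\|\mathbf B_j\|\nu_j}{1-\sqrt{q_j}}\Bigr),\quad
\delta_i:=\Bigl(\sum_{j\in\mathcal O_i}\bar e_j^2\Bigr)^{1/2},
\end{aligned}
\label{eq:radii}
\end{equation}
with $\delta_i=0$ if $\mathcal O_i$ is empty. The observer LMIs, in
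block-diagonal matrices $P_j=P_j^\top$ and $Y_j$ with $\eta_j$ blocks of
size $n_x\times n_x$, are
\begin{gather}
\begin{bmatrix}
q_jP_j&(P_j\mathbf A_j-Y_j\bar M_j)^\top\\
P_j\mathbf A_j-Y_j\bar M_j&P_j
\end{bmatrix}\succeq0,
\label{eq:Lobs}\\
I\preceq P_j\preceq\gamma_jI.
\label{eq:LP}
\end{gather}

\begin{lemma}\label{lem:error}
Let \eqref{eq:Lobs}, \eqref{eq:LP}, and Assumption~\ref{as:traj} hold, and
let $\Lambda_j=P_j^{-1}Y_j$. Then
$\|\hat\chi_i(t)-\chi_i(t)\|\le\delta_i$ for all $i\in\mathcal V$ and
$t\in\mathbb N$.
\end{lemma}

The proof, given in the Appendix, checks that the ball of radius
$\bar e_j$ in the norm $\|\cdot\|_{P_j}$ is invariant. This is the
standard invariant-ellipsoid argument \cite{Blanchini,Alessandri}, and it
reproduces the constants \eqref{eq:radii} without loss.

\section{COMMUNICATION-AWARE SAFETY CERTIFICATE}

With Lemma~\ref{lem:error} in hand, the observers matter only through the
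numbers $\delta_i$. This section recalls the invariant set and the LMI
problem of \cite{Liu} and states the main theorem.

\subsection{Overall RSI Set}

Equations \eqref{eq:plant} and \eqref{eq:feedback} give
\begin{equation}
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iK_i\chi_i(t)+e_i(t),\\
e_i(t)&:=B_iK_i\bigl(\hat\chi_i(t)-\chi_i(t)\bigr).
\end{aligned}
\label{eq:closed}
\end{equation}
We call $e(t):=\col_i(e_i(t))$ the observer-induced perturbation. Fix
$\kappa_i\in(0,1)$ and $\rho_i\ge1$, and put
\[
\varepsilon_i:=\sqrt{\kappa_i\rho_i}\,\delta_i,\qquad
\Delta(\boldsymbol\varepsilon):=
\{\col_i(e_i')\mid\|e_i'\|\le\varepsilon_i,\ \forall i\}.
\]

\begin{definition}\label{def:RSI}
For matrices $Q_i\succ0$, let
\begin{align*}
\mathcal X_{\mathrm{RSI}}:=\{x\mid{}&\|x_i\|_{Q_i}\le1,\
|d_i(x_i-x_p)|\le b_p^i,\\
&\forall i\in\mathcal V,\ \forall p\in\mathcal R_i\}.
\end{align*}
This is an RSI set for \eqref{eq:closed} if it lies in $\mathcal X$ and,
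at every $t$, the conditions $x(t)\in\mathcal X_{\mathrm{RSI}}$ and
$e(t)\in\Delta(\boldsymbol\varepsilon)$ force
$x(t+1)\in\mathcal X_{\mathrm{RSI}}$.
\end{definition}

\subsection{Joint LMI Conditions and Main Theorem}

Let $\bar A_i:=[A_i\ \ 0]$, so that $\bar A_i\chi_i=A_ix_i$. For
$p\in\mathcal R_i$, let $\Theta_p^i$ be the row vector with
$\Theta_p^i\chi_i=d_i(A_ix_i-A_px_p)$ for all $x$. Define
\begin{gather*}
\alpha_i:=\frac{\varepsilon_i^2}{(1-\sqrt{\kappa_i})^2},\qquad
\underline\alpha_i:=(m_i+1)\min_{r\in\{i\}\cup\mathcal R_i}\alpha_r,\\
\bar b_p^i:=b_p^i-\varepsilon_i\|d_i\|-u_{\max}^p\|d_iB_p\|_1,
\end{gather*}
where $\|\cdot\|_1$ is the sum of the absolute values of the entries. The
numbers $\bar b_p^i$ are the relative-safety margins.

\begin{definition}\label{def:OP}
The decision variables are $P_j$, $Y_j$, $L_i\succ0$, $F_i$,
$U_i\succeq0$, $\beta_i>0$, and $\tau_{i,\ell}\ge0$. Let $f_{i,\ell}^\top$
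be row $\ell$ of $F_i$, let $c_{i,a}$ be row $a$ of $C_i$, and abbreviate
\begin{gather*}
\tilde L_i:=(m_i+1)\blkdiag(L_i,L_{p_1},\dots,L_{p_{m_i}}),\\
W_i:=\bar A_i\tilde L_i+B_iF_i,\qquad
V_p^i:=\Theta_p^i\tilde L_i+d_iB_iF_i.
\end{gather*}
Problem $\mathrm{OP}$ minimizes $-\sum_i\log\det L_i$ subject to
\eqref{eq:Lobs}, \eqref{eq:LP}, and, for all $i$, $p\in\mathcal R_i$,
$\ell$, and $a$,
\begin{gather}
\begin{bmatrix}\kappa_iL_i&W_i\\W_i^\top&\tilde L_i\end{bmatrix}\succeq0,
\label{eq:Lstate}\\
\begin{bmatrix}(\bar b_p^i)^2&V_p^i\\(V_p^i)^\top&\tilde L_i\end{bmatrix}\succeq0,
\label{eq:Lrel}\\
\begin{bmatrix}\frac12(u_{\max}^i)^2-\tau_{i,\ell}&f_{i,\ell}^\top\\
f_{i,\ell}&\tilde L_i\end{bmatrix}\succeq0,\ \
\begin{bmatrix}\tau_{i,\ell}&f_{i,\ell}^\top\\f_{i,\ell}&U_i\end{bmatrix}\succeq0,
\label{eq:Linput}\\
\alpha_iI\preceq L_i\preceq\rho_i\beta_iI,\quad
\beta_iI\preceq\tilde L_i,\quad
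\delta_i^2U_i\preceq\underline\alpha_i\tilde L_i,
\label{eq:Lsize}\\
c_{i,a}L_ic_{i,a}^\top\le1.
\label{eq:Lsafe}
\end{gather}
A feasible point determines $\Lambda_j:=P_j^{-1}Y_j$, which is block
diagonal, $K_i:=F_i\tilde L_i^{-1}$, and $Q_i:=L_i^{-1}$.
\end{definition}

These are the constraints of \cite[Definition~3]{Liu}, regrouped. The
block inequalities \eqref{eq:Lstate}--\eqref{eq:Linput} will all be used
through the following vector form of the Schur complement \cite{Boyd},
whose one-line proof is in the Appendix.

\begin{lemma}\label{lem:rule}
Let $\theta>0$ and $X\succ0$. For every vector $v$,
\[
\begin{bmatrix}\theta X&S\\S^\top&Z\end{bmatrix}\succeq0
\quad\Longrightarrow\quad
\|Sv\|_{X^{-1}}^2\le\theta\,v^\top Zv.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that all margins $\bar b_p^i$ are positive, and take any feasible
point of $\mathrm{OP}$. Then
$\mathcal X_{\mathrm{RSI}}\subseteq\mathcal X$, and the following hold.

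\textbf{a)} Let $x\in\mathcal X_{\mathrm{RSI}}$, $i\in\mathcal V$, and
$\|e_i'\|\le\varepsilon_i$. The point $x_i':=A_ix_i+B_iK_i\chi_i+e_i'$
satisfies $\|x_i'\|_{Q_i}\le1$, and
\[
|d_i(x_i'-A_px_p-B_pu_p')|\le b_p^i
\]
whenever $p\in\mathcal R_i$ and $\|u_p'\|_\infty\le u_{\max}^p$.

\textbf{b)} Consider a trajectory of
\eqref{eq:plant}--\eqref{eq:observer} that satisfies
Assumption~\ref{as:traj}. At every $t$ with
$x(t)\in\mathcal X_{\mathrm{RSI}}$,
\[
u(t)\in\mathcal U,\quad e(t)\in\Delta(\boldsymbol\varepsilon),\quad
x(t+1)\in\mathcal X_{\mathrm{RSI}}.
\]
Thus, under Assumption~\ref{as:traj}, $\mathcal X_{\mathrm{RSI}}$ is an
RSI set for \eqref{eq:closed}, and $x(0)\in\mathcal X_{\mathrm{RSI}}$
gives $x(t)\in\mathcal X_{\mathrm{RSI}}$ and $u(t)\in\mathcal U$ for all
$t\in\mathbb N$.
\end{theorem}

See the Appendix for the proof. Part b) is \cite[Theorem~6]{Liu} and
solves Problem~\ref{prob} under the stated hypotheses. Part a) gives the
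one-step robustness that \cite{Liu} obtains through its Theorems~4 and~5.

The idea is to write $\chi_i=\tilde L_iw$ and
$\hat\chi_i-\chi_i=\tilde L_iz$. The input, the nominal successor, the
perturbation, and the nominal relative output then become $F_i(w+z)$,
$W_iw$, $W_iz$, and $V_p^iw$. The matrices in these expressions are
exactly the off-diagonal blocks of
\eqref{eq:Lstate}--\eqref{eq:Linput}, so Lemma~\ref{lem:rule} bounds all
four quantities.

\begin{remark}
The controller analysis in \cite{Liu} uses both Schur complements of
\eqref{eq:Lstate} and a two-condition invariance theorem. It bounds the
error gain through a selector matrix and a chain of semidefinite
comparisons. It also splits the input into a nominal part and an error
part, treats the latter by a rank-one matrix inequality and a congruence,
and recombines the two. Here these steps are replaced by
\eqref{eq:three}--\eqref{eq:rel}. We retain from \cite{Liu} the error
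recursions, the induction for the predictor, the averaging bound on
$\chi_i$, the observation that $\bar A_i$ annihilates the estimation
error, and the triangle inequalities in \eqref{eq:state} and
\eqref{eq:rel}. The choice of $\alpha_i$ behind \eqref{eq:state} goes back
to \cite{Zhong}.
\end{remark}

\section{EXAMPLE}

In \cite{Liu}, as in \eqref{eq:closed}, $e(t)$ is defined as the
observer-induced perturbation, and this is the case treated by the proof
there. The quantifier over $e(t)\in\Delta(\boldsymbol\varepsilon)$ in
\cite[Theorem~6]{Liu} could also be read as allowing an arbitrary
$e'\in\Delta(\boldsymbol\varepsilon)$ in place of $e(t)$, at all agents
simultaneously. Under that reading the statement is false.

Take four scalar agents on a cycle and $k=2$, so that $\eta_j=1$,
$M_j=2$, and $m_i=3$. For all indices, let $A_i=0$, $B_i=d_i=1$,
$C_i=[1\ \ {-1}]^\top$, and
\begin{gather*}
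u_{\max}^i=\tfrac18,\quad b_p^i=\tfrac34,\quad \kappa_i=q_j=\tfrac14,\\
\rho_i=\gamma_j=\bar e_{j,0}=1,\quad \bar u_j=l_j=0.
\end{gather*}
Then $\delta_i=1$, $\varepsilon_i=\frac12$, $\alpha_i=1$, and
$\bar b_p^i=\frac18>0$. Choose $P_j=L_i=\beta_i=1$ and set the other
variables to zero. All off-diagonal blocks vanish, and this point is
feasible. It is also optimal, since \eqref{eq:Lsize} and \eqref{eq:Lsafe}
force $L_i=1$. From $x=0\in\mathcal X_{\mathrm{RSI}}$, the vector
$e'=\col(\frac12,-\frac12,0,0)\in\Delta(\boldsymbol\varepsilon)$ leads to
the successor $x'=e'$, for which $|x_1'-x_2'|=1>\frac34$.

The margin $\bar b_p^i$ allows for a perturbation of agent $i$ and for an
admissible input of agent $p$. An observer-induced perturbation of agent
$p$ is already included in that input, while an arbitrary one is not. One
additional term covers it.

\begin{corollary}\label{cor}
Suppose that all the numbers $\bar b_p^i-\varepsilon_p\|d_i\|$ are
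positive, and take a feasible point of $\mathrm{OP}$ with these numbers in
place of $\bar b_p^i$ in \eqref{eq:Lrel}. Then
$\col_i(A_ix_i+B_iK_i\chi_i+e_i')\in\mathcal X_{\mathrm{RSI}}$ for all
$x\in\mathcal X_{\mathrm{RSI}}$ and all
$e'\in\Delta(\boldsymbol\varepsilon)$.
\end{corollary}

\section{CONCLUSION}

This paper reproved the safety theorem of \cite{Liu} with the same LMIs
and constants, and under the same hypotheses on the initial errors, input
increments, and margins. One induction bounds the estimation errors. One
inequality, applied in coordinates adapted to the decision variables,
gives the four bounds needed for safety. An example showed that arbitrary
simultaneous perturbations are not covered by the original margins, and a
tightened margin that covers them was given.

\section*{APPENDIX}

\noindent\textbf{\textit{Proof of Lemma~\ref{lem:M}.}}
With $a$ extended by zero on $\mathcal N_j$, the number $a^\top M_ja$ is
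the sum of $(a_r-a_\ell)^2$ over the edges inside $\mathcal R_j$. A
shortest path from any $r\in\mathcal O_j$ to $j$ reaches $\mathcal N_j$
without leaving $\mathcal R_j$, so the sum vanishes only for $a=0$. Thus
$M_j\succ0$ and
$\sigma_j=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})<1$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:error}.}}
Put $\Psi_j:=\mathbf A_j-\Lambda_j\bar M_j$. Evaluating the quadratic form
\eqref{eq:Lobs} at $\col(v,-\Psi_jv)$ gives
$\|\Psi_jv\|_{P_j}^2\le q_j\|v\|_{P_j}^2$ for every $v$. By
\eqref{eq:plant}, \eqref{eq:predictor}, and \eqref{eq:observer}, with
$h:=u_j(t+1)-u_j(t)$,
\begin{align*}
\mathbf e_j^u(t+1)&=\bigl((I-s_jM_j)\otimes I\bigr)
\bigl(\mathbf e_j^u(t)+\mathbf 1\otimes h\bigr),\\
\mathbf e_j^x(t+1)&=\Psi_j\mathbf e_j^x(t)+\mathbf B_j\mathbf e_j^u(t).
\end{align*}
The bounds $\|\mathbf e_j^u\|\le\nu_j$ and
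$\|\mathbf e_j^x\|_{P_j}\le\bar e_j$ hold at time $0$, because
$P_j\preceq\gamma_jI$. If they hold at time $t$, then \eqref{eq:radii}
gives
\begin{align*}
\|\mathbf e_j^u(t+1)\|&\le\sigma_j\nu_j+\sigma_j\sqrt{\eta_j}\,l_j\le\nu_j,\\
\|\mathbf e_j^x(t+1)\|_{P_j}&\le\sqrt{q_j}\,\bar e_j
+\sqrt{\gamma_j}\,\|\mathbf B_j\|\nu_j\le\bar e_j.
\end{align*}
So they hold at all times. For $j\in\mathcal O_i$, the vector
$x_j-\hat x_j^i$ is a block of $\mathbf e_j^x$, and $P_j\succeq I$. Hence
$\|\hat\chi_i-\chi_i\|^2\le\sum_{j\in\mathcal O_i}\bar e_j^2=\delta_i^2$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Lemma~\ref{lem:rule}.}}
At $\col(X^{-1}Sv,-\theta v)$, the quadratic form equals
$\theta^2v^\top Zv-\theta\|Sv\|_{X^{-1}}^2$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{thm:main}.}}
Fix $x\in\mathcal X_{\mathrm{RSI}}$ and $i\in\mathcal V$. By the
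Cauchy--Schwarz inequality and \eqref{eq:Lsafe},
$c_{i,a}x_i\le\|c_{i,a}^\top\|_{L_i}\|x_i\|_{Q_i}\le1$. This shows
$\mathcal X_{\mathrm{RSI}}\subseteq\mathcal X$.

Let $\hat\chi_i$ be any vector within distance $\delta_i$ of $\chi_i$ that
has the same first block. Write $\chi_i=\tilde L_iw$ and
$\hat\chi_i-\chi_i=\tilde L_iz$. Since $\bar A_i\tilde L_iz=0$,
\begin{gather*}
K_i\hat\chi_i=F_i(w+z),\qquad B_iK_i(\hat\chi_i-\chi_i)=W_iz,\\
A_ix_i+B_iK_i\chi_i=W_iw,\qquad d_i(W_iw-A_px_p)=V_p^iw.
\end{gather*}
The vectors $w$ and $z$ satisfy
\begin{equation}
w^\top\tilde L_iw\le1,\qquad
\beta_iz^\top\tilde L_iz\le\delta_i^2,\qquad
z^\top U_iz\le1.
\label{eq:three}
\end{equation}
Indeed, $w^\top\tilde L_iw$ is the average of the numbers
$\|x_r\|_{Q_r}^2\le1$ over $r\in\{i\}\cup\mathcal R_i$. For both
$\lambda=\beta_i$ and $\lambda=\underline\alpha_i$, \eqref{eq:Lsize} gives
$\tilde L_i\succeq\lambda I$, so
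$\lambda z^\top\tilde L_iz\le\|\tilde L_iz\|^2\le\delta_i^2$. This is the
second bound, and it also yields
$\delta_i^2z^\top U_iz\le\underline\alpha_iz^\top\tilde L_iz\le\delta_i^2$.
The third bound follows, since $z=0$ when $\delta_i=0$.

Pad the two matrices in \eqref{eq:Linput} with zeros and add them. The
slack $\tau_{i,\ell}$ cancels, leaving
\begin{equation}
\begin{bmatrix}
\frac12(u_{\max}^i)^2&f_{i,\ell}^\top&f_{i,\ell}^\top\\
f_{i,\ell}&\tilde L_i&0\\
f_{i,\ell}&0&U_i
\end{bmatrix}\succeq0.
\label{eq:sum}
\end{equation}
We now apply Lemma~\ref{lem:rule} four times, each time with
\eqref{eq:three}, taking $X=L_i$ in \eqref{eq:Lstate} and $X=1$ otherwise.
For \eqref{eq:sum} and $v=\col(w,z)$,
\begin{equation}
|f_{i,\ell}^\top(w+z)|^2\le\tfrac12(u_{\max}^i)^2(1+1)=(u_{\max}^i)^2.
\label{eq:input}
\end{equation}
For \eqref{eq:Lstate} and $v=z$, using $L_i\preceq\rho_i\beta_iI$,
\begin{equation}
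\|W_iz\|^2\le\rho_i\beta_i\|W_iz\|_{Q_i}^2
\le\rho_i\kappa_i\delta_i^2=\varepsilon_i^2.
\label{eq:pert}
\end{equation}
Next let $e_i'$, $x_i'$, and $u_p'$ be as in a). Since
$L_i\succeq\alpha_iI$, we have
$\|e_i'\|_{Q_i}\le\varepsilon_i/\sqrt{\lambda_{\min}(L_i)}\le1-\sqrt{\kappa_i}$.
So, for \eqref{eq:Lstate} and $v=w$,
\begin{equation}
\|x_i'\|_{Q_i}=\|W_iw+e_i'\|_{Q_i}\le\sqrt{\kappa_i}+(1-\sqrt{\kappa_i})=1.
\label{eq:state}
\end{equation}
Finally, for \eqref{eq:Lrel} and $v=w$,
\begin{equation}
\begin{aligned}
&|d_i(x_i'-A_px_p-B_pu_p')|=|V_p^iw+d_ie_i'-d_iB_pu_p'|\\
&\qquad\le\bar b_p^i+\varepsilon_i\|d_i\|+u_{\max}^p\|d_iB_p\|_1=b_p^i.
\end{aligned}
\label{eq:rel}
\end{equation}

Inequalities \eqref{eq:state} and \eqref{eq:rel} are part a). For b), let
$x=x(t)$. Lemma~\ref{lem:error} permits the choice
$\hat\chi_i=\hat\chi_i(t)$ for every $i$, so \eqref{eq:input} gives
$u(t)\in\mathcal U$ and \eqref{eq:pert} gives
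$e(t)\in\Delta(\boldsymbol\varepsilon)$. Part a) with $e_i'=e_i(t)$ and
$u_p'=u_p(t)$ then gives $x(t+1)\in\mathcal X_{\mathrm{RSI}}$. The last
assertion follows by induction on $t$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{\textit{Proof of Corollary~\ref{cor}.}}
Repeat the preceding proof with $z=0$ for every agent. Inequality
\eqref{eq:state} is unchanged, and \eqref{eq:input} shows that
$u_p':=K_p\chi_p$ is admissible. With the reduced margin, the right side
of \eqref{eq:rel} becomes $b_p^i-\varepsilon_p\|d_i\|$. Since
$x_p'=A_px_p+B_pu_p'+e_p'$ and $|d_ie_p'|\le\varepsilon_p\|d_i\|$, we
obtain $|d_i(x_i'-x_p')|\le b_p^i$.
\hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{Gasparri}
A.~Gasparri and A.~Marino, ``A distributed framework for $k$-hop control
strategies in large-scale networks based on local interactions,''
\emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

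\bibitem{Zaccherini}
T.~Zaccherini, S.~Liu, and D.~V. Dimarogonas, ``Communication-aware
multi-agent systems control based on $k$-hop distributed observers,'' in
\emph{Proc. European Control Conf.}, 2025. arXiv:2503.07246.

\bibitem{Alessandri}
A.~Alessandri, M.~Baglietto, and G.~Battistelli, ``Design of state
estimators for uncertain linear systems using quadratic boundedness,''
\emph{Automatica}, vol.~42, pp.~497--502, 2006.

\bibitem{Mayne}
D.~Q. Mayne, S.~V. Rakovi\'c, R.~Findeisen, and F.~Allg\"ower, ``Robust
output feedback model predictive control of constrained linear systems,''
\emph{Automatica}, vol.~42, pp.~1217--1222, 2006.

\bibitem{Blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35,
pp.~1747--1767, 1999.

\bibitem{Boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.

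\bibitem{Kothare}
M.~V. Kothare, V.~Balakrishnan, and M.~Morari, ``Robust constrained model
predictive control using linear matrix inequalities,'' \emph{Automatica},
vol.~32, pp.~1361--1379, 1996.

\bibitem{Zhong}
B.~Zhong, M.~Zamani, and M.~Caccamo, ``Synthesizing safety controllers for
uncertain linear systems: A direct data-driven approach,'' in \emph{Proc.
IEEE Conf. Control Technology and Applications}, 2022, pp.~1278--1284.
arXiv:2206.00354.

\bibitem{LiuNCS}
Y.~Liu, M.~Tian, T.~Yan, and B.~Zhong, ``Communication-aware synthesis of
safety controller for networked control systems,'' arXiv:2603.29392, 2026.

\bibitem{Liu}
Y.~Liu, T.~Yan, M.~Tian, and B.~Zhong, ``Communication-aware synthesis of
safe controllers for discrete-time linear multi-agent systems with
distributed $k$-hop observation,'' arXiv preprint, 2026. Statement numbers
refer to this four-author version. A version with Y.~Yu as an additional
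author is arXiv:2610.00925.

\end{thebibliography}

\end{document}
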